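# Polynomial Iteration under Noise

Claude

*Autonomous unpublished manuscript*

### A Separation of Discrete and Continuous Time in Every Dimension

**Abstract.** Is a polynomial differential equation a stronger computer than an iterated polynomial map? When arithmetic is exact, or errors shrink as the input grows, known characterizations assign them the same power. We show that a fixed level of noise separates them completely.

If every coordinate is perturbed at every step, a polynomial map started on a raw integer input can make its output settle on $f(x)$ only when $f$ is constant. This holds in every dimension and degree, with no bound on time or on the size of the state, even for random noise and with error probability $1/3$. Polynomial ODEs compute every computable function under bounded disturbances, and we show that they still do so under white noise.

The impossibility follows from a structure theorem for arbitrary polynomial maps. Each has a linear quotient that determines all of its bounded long-term behavior under noise, and in which distant states escape at doubly exponential speed. In particular, at noise level $\varepsilon$ a polynomial map can hold only $O(\log(1/\varepsilon))$ bits in a bounded read-out, although its state space is unbounded. Allowing division restores full computational power.

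## 1 Introduction

Polynomial dynamics can be run as an iteration or as an ordinary differential equation (ODE). Bournez [4] characterizes the primitive recursive functions in both settings, and argues that the settings nevertheless differ in kind: flows can round and organize their own phases, whereas maps need outside help.

The evidence consists of two propositions. One excludes uniform rounding by a fixed iterate of a univariate polynomial, and the other excludes an exact phase selector. Neither separates the functions that the models compute. A map may use auxiliary coordinates, run for a time depending on the input, and make do with approximate selectors. Indeed, the sequel [5] obtains $\mathsf P$ and $\mathsf{PSPACE}$ from fields that compute equally well when iterated and when integrated.

Rounding serves to remove errors, so a separation should be sought in the presence of errors. In [5], the tolerated disturbance shrinks with the space used, and the input and a scale parameter are exact. Here the noise level is fixed and no coordinate is protected. This does not by itself limit memory, since one can try to work with numbers so large that the noise is negligible. That strategy succeeds for flows. We prove that it fails for every polynomial map.

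**Main results.**

**Theorem 1 (Main theorem, informal).** *Fix a small noise level. Start from the raw state $(x,0,\dots,0)$, and require one coordinate to settle within $1/4$ of $f(x)$.*

1. *Polynomial maps compute only constant functions, even if the noise is random and failure is allowed with probability $1/3$.*
2. *Polynomial ODEs compute every computable function against every bounded disturbance, and with high probability under white noise.*
3. *Rational maps without real poles compute every computable function against every bounded disturbance.*
4. *A function of one variable that a recurrent ReLU network computes against every bounded disturbance is eventually affine.*

The formal version is Theorem 4. Item 1 is the principal result, and the other items locate its boundary.

**What the separation reveals.** Behind Item 1 is a theorem about all polynomial maps (Theorem 5). Such a map has a linear quotient, which we call its *core*, with two properties. Everything that a bounded read-out remembers in the long run is determined by the core. Moreover, a core state of size greater than a fixed power of $1/\varepsilon$ is very likely to diverge. Thus a core that sees the raw input diverges on large inputs, and a core that does not see it gives the same answer on all inputs.

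**Related work.** On compact spaces, noise is known to limit memory. See [11, 12] for analog neural networks, [1] for finiteness of attractors, and [2, 3, 7] for the relation between precision and space. On unbounded spaces the limit can fail: Graça, Campagnolo and Buescu [10] simulate Turing machines by analytic maps and flows under disturbances of fixed size.

Cotler and Rubinfien [9] recently constructed a polynomial ODE whose simulation tolerates bounded forcing of every variable. The bounded-disturbance part of Item 2 is, in substance, their theorem. We give a short proof of the form needed here and extend it to white noise.

For polynomial maps, Moosbrugger [16] simulates counter machines by comparing coordinates of doubly exponential size. Such unbounded read-outs lie outside Item 1. To our knowledge, no general limit on the memory of noisy polynomial maps of $\mathbb R^m$ was known.

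Our proof filters polynomials by their growth on a set, an idea studied in real algebraic geometry [15]. It also uses Macaulay's inverse systems [13] and a Remez inequality [8].

## 2 Formal framework and main theorems

**Notation.** On $\mathbb R^m$, $\|\cdot\|$ is the sup norm and $|\cdot|$ is the Euclidean norm. The letter $E$ denotes a finite-dimensional real normed space, and quotients carry the quotient norm. We write $\iota(x)=(x,0,\dots,0)$, and $\mathrm{out}$ for a designated coordinate. Noise levels satisfy $0<\varepsilon\le 1/2$.

**Definition 2 (Noisy orbits).** Given $P:E\to E$, a starting point $a$ and vectors $w_0,w_1,\dots$, put
$$a_0=a,\qquad y_n=a_n+w_n,\qquad a_{n+1}=P(y_n).\tag{1}$$
If $\|w_n\|\le\varepsilon$ for all $n$, then $(y_n)$ is an *$\varepsilon$-orbit* from $a$. The *random $\varepsilon$-orbit* in $\mathbb R^m$ has independent $w_n$, uniform on $[-\varepsilon,\varepsilon]^m$.

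**Definition 3 (Computation under noise).** Let $f:\mathbb N^d\to\mathbb N$ and $P:\mathbb R^m\to\mathbb R^m$.

- $P$ *robustly computes* $f$ at level $\varepsilon$ if, for every $x$, there is $T(x)$ such that every $\varepsilon$-orbit from $\iota(x)$ satisfies $|\mathrm{out}(y_n)-f(x)|<1/4$ for all $n\ge T(x)$.
- $P$ *weakly computes* $f$ at level $\varepsilon$ if, for every $x$, the random $\varepsilon$-orbit from $\iota(x)$ satisfies this inequality for all large $n$ with probability at least $2/3$.

Robust computation implies weak computation. As in [5], the output must persist. If it were read at one prescribed time, that time could itself carry the answer.

**Theorem 4 (Main theorem).**

1. *If a real polynomial map weakly computes $f$ at some level $\varepsilon$, then $f$ is constant.*
2. *Let $f:\mathbb N^d\to\mathbb N$ be total and computable.*

   *(a) There is a polynomial field $F$ over $\mathbb Q$ such that, for each $x$, the solutions of $y'=F(y)+w(t)$ with $\|y(0)-\iota(x)\|\le1/8$ and measurable $\|w\|\le1$ are global, are uniformly bounded, and satisfy $|\mathrm{out}(y(t))-f(x)|\le1/8$ for all $t\ge1$.*

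   *(b) For each $\delta>0$ there is a polynomial field $F$ over $\mathbb Q$ with the following property. If $W$ is standard Brownian motion, then with probability at least $1-\delta$ the solution of $dY=F(Y)\,dt+dW$, $Y(0)=\iota(x)$, is global and satisfies $|\mathrm{out}(Y(t))-f(x)|\le1/8$ for all $t\ge1$.*
3. *Every total computable $f$ is robustly computed at level $1/16$ by a rational map over $\mathbb Q$ without real poles.*
4. *If the iteration of a feedforward ReLU network robustly computes $f:\mathbb N\to\mathbb N$ at some level, then $f$ is affine for all large $x$.*

A *tail set* is a Borel set of **bounded** sequences whose membership is unaffected by changing finitely many terms. An example is the set of real sequences that eventually stay within $1/4$ of a given integer.

**Theorem 5 (Core theorem).** *Let $P:\mathbb R^m\to\mathbb R^m$ and a read-out $g:\mathbb R^m\to\mathbb R^e$ be polynomial. There are a linear quotient $\Pi:\mathbb R^m\to\mathbb R^m/U$, a polynomial map $Q$ with $\Pi\circ P=Q\circ\Pi$, and a constant $C\ge1$ such that the following hold for every $\varepsilon$ and for the random $\varepsilon$-orbit from every $a$.*

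*(i) If $R=\|\Pi a\|\ge\varepsilon^{-C}$, then with probability at least $1-R^{-1/C}$ the sequence $(g(y_n))$ is unbounded and*
$$\max_{n\le Ci}\|\Pi a_n\|\ge R^{2^i}\qquad\text{for all }i\in\mathbb N.$$

*(ii) For every tail set $\mathcal T$, the probability that $(g(y_n))\in\mathcal T$ depends on $a$ only through $\Pi a$.*

**Proof architecture.** Section 3 shows that distant states escape unless there are directions along which all noisy iterates have bounded degree. Section 4 shows that such directions are forgotten. Factoring them out repeatedly gives Theorem 5, and Item 1 follows in Section 5. Sections 6 and 7 prove the remaining items.

## 3 From slow growth to bounded degree

Noise makes each set of reachable states a union of balls. On such a set, a polynomial controls its derivatives.

**Lemma 6.** *For every polynomial $p$ on $E$ and every $u\in E$ there is a constant $c$ such that, for every $\varepsilon$ and every union $K$ of closed balls of radius $\varepsilon$,*
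$$\sup_K|\partial_up|\le (c/\varepsilon)\sup_K|p|.$$

*Proof.* On polynomials of degree at most $\deg p$, normed by the supremum over the unit ball, $\partial_u$ is a bounded operator. Translate and rescale. ∎

Call a subspace $V\subseteq E$ *compatible* with $P$ if $P(y+u)-P(y)\in V$ for all $y\in E$ and $u\in V$. Then $P$ induces a polynomial map on $E/V$. Its $\varepsilon$-orbits are exactly the images of the $\varepsilon$-orbits of $P$, because each perturbation lifts to one of the same norm.

**Lemma 7.** *Let $A$ be a real algebra of polynomials on $E$ that contains the constants and is closed under directional derivatives. Then $A$ consists of all polynomials invariant under translation by some subspace $V$. If $A$ is also closed under $p\mapsto p\circ P$, then $V$ is compatible with $P$.*

*Proof.* Choose linear coordinates $(s,z)$ such that the $s_j$ form a basis of the linear forms in $A$. Then $\mathbb R[s]\subseteq A$. Suppose that $p\in A\setminus\mathbb R[s]$ has least degree. All its partial derivatives lie in $\mathbb R[s]$. The derivatives in $z$ give
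$$p=b(s)+\sum_i b_i(s)z_i,$$
and those in $s$ show that each $b_i$ is constant. Hence $\sum b_iz_i=p-b$ is a linear form in $A$, so all $b_i$ vanish. This is a contradiction.

Thus $A=\mathbb R[s]$, and we take $V=\{s=0\}$. If each $s_j\circ P$ belongs to $A$, then $V$ is compatible. ∎

**Definition 8 (Tame subspace).** A compatible subspace $V$ is *tame* if there is an integer $D$ with the following property. For all $a\in E$, $u\in V$, $n\in\mathbb N$ and all vectors $w_0,w_1,\dots$, the state $a_n$ obtained in (1) from $a+\theta u$ has degree at most $D$ in $\theta$.

For example, let $P(s,z)=(s/2,\,sz)$. The $z$-axis is tame, and after it is factored out, the remaining line is tame. The whole plane is not tame, so the reduction may take several stages.

The next lemma finds an exponential inside any space of unbounded degree that is closed under derivatives.

**Lemma 9.** *Let $\mathcal N$ be a complex vector space of polynomials on $\mathbb R^m$, containing $1$ and closed under derivatives. Suppose that no power of $\partial_u$ annihilates $\mathcal N$. Then there are complex linear forms $\ell_1,\ell_2,\dots$, not all vanishing at $u$, such that every coefficient $h_k$ in the formal expansion*
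$$\exp\Bigl(\sum_{i\ge1}\ell_i(y)t^i\Bigr)=\sum_{k\ge0}h_k(y)t^k\tag{2}$$
*belongs to $\mathcal N$.*

*Proof.* The pairing $\langle\phi,p\rangle=(\phi(\partial)p)(0)$ identifies $S=\mathbb C[[\xi_1,\dots,\xi_m]]$ with the full linear dual of $\mathbb C[y]$. Put $I=\mathcal N^\perp$, so that $\mathcal N=I^\perp$. Since $\mathcal N$ is closed under derivatives, $I$ is an ideal and $\phi(\partial)\mathcal N=0$ for every $\phi\in I$. Therefore $I$ contains no power of $\lambda=\sum u_i\xi_i$.

We recall the standard construction of a formal arc on which $I$ vanishes and $\lambda$ does not. Choose $\mathfrak p\supseteq I$ maximal among the ideals containing no power of $\lambda$. It is prime. In the complete Noetherian local domain $S/\mathfrak p$, the element $\lambda$ is a nonzero nonunit lying in every nonzero prime. The primes of height one are thus minimal over $\lambda$, and finite in number. By the principal ideal theorem they cover the maximal ideal, so by prime avoidance $S/\mathfrak p$ has dimension one.

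Its normalization is finite, complete and local [17, §4.3]. It is therefore a complete discrete valuation ring with residue field $\mathbb C$, that is, $\mathbb C[[t]]$. The images of the $\xi_i$ form an arc $\gamma(t)\in(t\mathbb C[[t]])^m$ with
$$\phi(\gamma(t))=0\quad(\phi\in I),\qquad \gamma(t)\cdot u\ne0.$$

Define the $\ell_i$ by $\gamma(t)\cdot y=\sum_i\ell_i(y)t^i$. They do not all vanish at $u$. Since $\exp(\gamma\cdot y)=\sum_\alpha\gamma^\alpha y^\alpha/\alpha!$, the number $\langle\phi,h_k\rangle$ is the coefficient of $t^k$ in $\phi(\gamma(t))$. Hence $h_k\in I^\perp=\mathcal N$. ∎

**Proposition 10 (Escape).** *Suppose that the polynomial map $P:E\to E$ has no nonzero tame subspace. Then there is an integer $k\ge1$ such that, for all $\varepsilon$ and all $\|a\|\ge\varepsilon^{-k}$, some $\varepsilon$-orbit from $a$ has $\|a_n\|>\|a\|^3$ for some $n\le k$.*

*Proof.* Suppose not. For every $j\ge1$ there are then $\varepsilon_j$ and a starting point of norm
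$$R_j\ge\varepsilon_j^{-j}\ge2^j$$
whose $\varepsilon_j$-orbits all satisfy $\|a_n\|\le R_j^3$ for $n\le j$. Let $K_n^j$ be the set of possible values of $y_n$ on these orbits. It is a compact union of closed balls of radius $\varepsilon_j$, and $P(K_n^j)\subseteq K_{n+1}^j$.

**Step 1: growth exponents.** Fix a nonprincipal ultrafilter on the indices $j$, and take all limits along it. For a complex polynomial $p$, put
$$\kappa_n(p)=\lim_j\frac{\log^+\sup_{K_n^j}|p|}{\log R_j},\qquad \kappa(p)=\sup_n\kappa_n(p),$$
where $\log^+t=\log\max(1,t)$. Constants have exponent $0$, linear forms have exponent at most $3$, and
$$\kappa(p+q)\le\max(\kappa(p),\kappa(q)),\qquad \kappa(pq)\le\kappa(p)+\kappa(q).$$
We also have
$$\kappa(p\circ P)\le\kappa(p),\qquad \kappa(\partial_up)\le\kappa(p).\tag{3}$$
The first inequality follows from $\kappa_n(p\circ P)\le\kappa_{n+1}(p)$. The second follows from Lemma 6, since $\log(1/\varepsilon_j)\le(\log R_j)/j$.

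Apply Lemma 7 to the algebra of real polynomials of exponent $0$, and let $V$ be the resulting compatible subspace. Some coordinate has $\kappa_0=1$, so $V\ne0$. By taking real and imaginary parts, every complex linear form not vanishing on $V$ has positive exponent. We show that $V$ is tame, contrary to the hypothesis.

**Step 2: the noisy iterates.** Let $\mathcal N=\{p:\kappa(p)\le3\}$. This vector space contains the affine functions. By (3), it is closed under composition with $P$ and under derivatives, hence also under translations by Taylor's formula. It therefore contains every coordinate of every map $a\mapsto a_n$ in (1), for any fixed vectors $w_i$.

It suffices to show that, for each $u\in V$, some power of $\partial_u$ annihilates $\mathcal N$. Applying this to a basis of $V$ bounds the total degree along $V$.

**Step 3: exponentials grow too fast.** If this fails for $u$, take $\ell_i$ and $h_k\in\mathcal N$ from Lemma 9. Some $\ell_{i_0}$ does not vanish on $V$, so there is $n$ with
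$$\rho:=\kappa_n(\ell_{i_0})/i_0>0.$$
Choose an integer $M\ge i_0$ with $M\rho>3$. Put
$$s_j=\max_{y\in K_n^j}\ \max_{i\le M}|\ell_i(y)|^{1/i},$$
and let $y^j$ attain this maximum. Then $\lim_j\log s_j/\log R_j\ge\rho$.

Consider $\alpha_i=\lim_j\ell_i(y^j)/s_j^i$. For $i\le M$ these limits are finite, and $\max_{i\le M}|\alpha_i|=1$. For each $i>M$ we have $\alpha_i=0$, because $\ell_i(y^j)=O(R_j^3)$ and $i\rho>3$.

Evaluate (2) at $y^j$ and replace $t$ by $t/s_j$. Each coefficient involves only finitely many $\ell_i$, so we may take limits coefficient by coefficient:
$$\sum_k\Bigl(\lim_j\frac{h_k(y^j)}{s_j^k}\Bigr)t^k=\exp\Bigl(\sum_{i\le M}\alpha_it^i\Bigr).$$
The exponential of a nonconstant polynomial has infinitely many nonzero Taylor coefficients. Choose one with index $k>M$. Then $\kappa(h_k)\ge k\rho>3$, contradicting $h_k\in\mathcal N$. ∎

## 4 From bounded degree to loss of memory

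**Lemma 11 (Tame directions are forgotten).** *Let $V$ be tame for $P:E\to E$. Let the $w_n$ be independent, with a common density of bounded support. For every tail set $\mathcal T$ in $E$ there is a tail set $\mathcal T'$ in $E/V$ such that, from every starting point, almost surely*
$$(y_n)\in\mathcal T\iff(y_n+V)\in\mathcal T'.$$

*Proof.* Let $\varphi_n(b)$ be the probability of $\mathcal T$ when the process is restarted at time $n$ with $a_n=b$. Earlier terms do not matter. The difference $|\varphi_n(b)-\varphi_n(b')|$ is at most the total variation distance between $b+w_n$ and $b'+w_n$. Since translation is continuous in $L^1$, the $\varphi_n$ have a common modulus of continuity. By Lévy's zero-one law, almost surely
$$\varphi_n(a_n)\longrightarrow\mathbf 1[(y_n)\in\mathcal T].\tag{4}$$

We claim that each $\varphi_n$ is invariant under $V$. The argument is the same for every starting time, so consider $\varphi_0$. Fix $a\in E$ and $0\ne u\in V$. Run the orbits from all points $a+\theta u$ with the same noise, and denote their states by $a_n(\theta)$. Let $\Theta$ be the random set of $\theta\in\mathbb R$ whose orbit belongs to $\mathcal T$.

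First, almost surely, $0\in\Theta$ implies that $\Theta$ is infinite. To see this, fix $w_1,w_2,\dots$ and let $Z$ be the Borel set of values of $y_0$ that lead to $\mathcal T$. By Fubini's theorem, the points $y_0\in Z$ whose line $y_0+\mathbb Ru$ meets $Z$ in a set of length zero form a null set. Since $y_0$ has a density, it almost surely avoids them.

Suppose that $\Theta$ is infinite. The polynomials $a_n(\theta)$ have degree at most $D$, and they are bounded in $n$ at $D+1$ values of $\theta$. By interpolation, they have a common Lipschitz constant on $[0,1]$. The functions $\theta\mapsto\varphi_n(a_n(\theta))$ thus have a common modulus of continuity there.

Almost surely, (4) holds for all rational $\theta$ simultaneously. Hence $\mathbf 1_\Theta$ is uniformly continuous on $\mathbb Q\cap[0,1]$, and therefore constant on it. We conclude that $0\in\Theta$ almost surely implies $1\in\Theta$. So $\varphi_0(a)\le\varphi_0(a+u)$, and symmetry gives equality.

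The $\varphi_n$ now descend to $E/V$. Let $\bar P$ be the induced map, and let $\mathcal T'$ consist of the bounded sequences $(\bar y_n)$ with $\varphi_{n+1}(\bar P(\bar y_n))\to1$. The conclusion follows from (4). ∎

We use the following consequence of the Brudnyi–Ganzburg inequality [8]. If $p\ne0$ is a real polynomial of degree at most $D$ and $w$ is uniform on a cube $\Omega\subset\mathbb R^N$, then
$$\Pr\bigl(|p(w)|\le t\sup\nolimits_\Omega|p|\bigr)\le4Nt^{1/D}\qquad(t>0).\tag{5}$$

We next discard the directions that the read-out cannot see. Let $A_0$ be the smallest algebra containing the constants and the components of $g$, and closed under derivatives and composition with $P$. Let $V_0$ be its compatible subspace from Lemma 7. The read-out factors through $\mathbb R^m/V_0$.

**Lemma 12.** *On a random $\varepsilon$-orbit, almost surely, if $(g(y_n))$ is bounded then $(y_n+V_0)$ is bounded.*

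*Proof.* Let $p$ be a polynomial, and let $M_n$ be the supremum of $|p|$ on the cube of radius $\varepsilon$ around $a_n$. It is determined by $w_0,\dots,w_{n-1}$. By (5), there is $c>0$ such that $|p(y_n)|\ge cM_n$ with conditional probability at least $1/2$.

Put $n_0=0$, and let $n_i$ be the first time after $n_{i-1}$ at which $M_n\ge i$. On the event that all $n_i$ are finite, the inequality almost surely holds at infinitely many of them. Thus boundedness of $(p(y_n))$ almost surely implies boundedness of $(M_n)$. In turn, this implies that $\partial_up(y_n)$ is bounded, by Lemma 6, and that $p(P(y_n))=p(a_{n+1})$ is bounded.

Consider the polynomials that are almost surely bounded along the orbit on the event that $(g(y_n))$ is bounded. They form an algebra with all the closure properties defining $A_0$. So they include the linear forms vanishing on $V_0$. ∎

**Proof of Theorem 5.** Starting from $V_0$, construct compatible subspaces
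$$V_0\subsetneq V_1\subsetneq\dots\subsetneq V_r=U$$
such that $V_{i+1}/V_i$ is tame for the map induced on $\mathbb R^m/V_i$. Stop when the induced map $Q$ on $\mathbb R^m/U$ has no nonzero tame subspace. This takes at most $m$ steps and does not involve $\varepsilon$.

For (ii), Lemma 12 shows that the event $(g(y_n))\in\mathcal T$ almost surely coincides with membership of $(y_n+V_0)$ in a tail set. In each quotient, the noise has a density of bounded support. Applying Lemma 11 along the chain, the event almost surely coincides with membership of $(\Pi y_n)$ in a tail set that does not depend on $a$. The law of $(\Pi y_n)$ depends only on $\Pi a$.

For (i), take $k$ from Proposition 10 for $Q$, and let $R=\|\Pi a\|\ge\varepsilon^{-k}$. There are $n\le k$ and a linear functional $\ell$ of norm one such that $\ell(\Pi a_n)$ exceeds $R^3$ for some admissible noise. This is a polynomial in at most $mk$ noise variables, of degree at most a constant $D$. By (5),
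$$\Pr\bigl(\max_{n\le k}\|\Pi a_n\|<R^2\bigr)\le4mk\,R^{-1/D}.$$
Restart at the first time the norm reaches $R^2$, and repeat. By the strong Markov property, the probability that some stage fails is at most
$$4mk\sum_{i\ge0}R^{-2^i/D}.$$
For a sufficiently large $C\ge k$, this is at most $R^{-1/C}$ whenever $R\ge2^C$. If no stage fails, the stated growth holds, and Lemma 12 shows that the read-out is almost surely unbounded. ∎

## 5 From the core theorem to the limits of polynomial maps

In Theorem 5(i) we have $R^{-1/C}\le\varepsilon\le1/2$. Consequently,
$$\Pr\bigl((g(y_n))\text{ is bounded}\bigr)\ge\tfrac23\quad\Longrightarrow\quad\|\Pi a\|<\varepsilon^{-C}.\tag{6}$$

**Proof of Theorem 4, Item 1.** Take $g=\mathrm{out}$. By (6), the linear map $\Pi\circ\iota$ is bounded on $\mathbb N^d$, so it is zero. By Theorem 5(ii), the probability of settling near any given integer is the same for all inputs. Two different integers give disjoint events, which cannot both have probability at least $2/3$. ∎

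The argument also covers the step-size model of [4], when its step-size coordinate is subject to noise. That model starts from $(x,2^{-s},0,\dots,0)$ and must be correct for all large $s$. Again (6) forces $\Pi$ to annihilate the input directions, and any two inputs can be compared at a common value of $s$.

The same reasoning gives a quantitative statement.

**Corollary 13 (Necessary precision).** *Fix a polynomial map $P$, a polynomial encoding $\eta:\mathbb R^d\to\mathbb R^m$ and a nonconstant $f$. There is $c>0$ such that, for all large $n$, the following holds. If $P$ weakly computes $f(x)$ from $\eta(x)$ at level $\varepsilon$ for all $\|x\|\le n$, then $\varepsilon\le n^{-c}$.*

*Proof.* Once $n$ covers two inputs with different values, Theorem 5(ii) forces the polynomial $\Pi\circ\eta$ to be nonconstant. It then grows at least linearly along some ray in $\mathbb N^d$. By (6), $\varepsilon^{-C}\ge c'n$ for a constant $c'>0$. ∎

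Taking $\eta=P\circ\iota$ shows that an unperturbed initial state would not help. Even an arbitrary encoding gives only finite memory.

**Corollary 14 (Finite memory).** *For polynomial $P$ and $g$ there is a constant $C'$ with the following property. Let $\mathcal T_1,\dots,\mathcal T_M$ be disjoint tail sets. Suppose that, for each $i$, the read-out of the random $\varepsilon$-orbit from some point $b_i$ belongs to $\mathcal T_i$ with probability at least $2/3$. Then $M\le\varepsilon^{-C'}$.*

*Proof.* Moving the starting point by $\delta$ changes the law of $y_0$ by at most $m\delta/(2\varepsilon)$ in total variation. By Theorem 5(ii), the probability of a tail set therefore changes by at most $m\|\Pi(b_i-b_j)\|/(2\varepsilon)$ between $b_i$ and $b_j$. For $\mathcal T_i$ and $j\ne i$, it changes by at least $1/3$. The points $\Pi b_i$ are thus $2\varepsilon/(3m)$-separated. By (6) they lie in a ball of radius $\varepsilon^{-C}$, and a volume bound concludes. ∎

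In particular, take $g$ to be the identity, and let $B_1,B_2,\dots$ be disjoint nonempty bounded Borel sets. Suppose that every $\varepsilon$-orbit from $B_i$ is back in $B_i$ at time $\tau_i\ge1$. Such an orbit is bounded and visits $B_i$ at every positive multiple of $\tau_i$. The corresponding tail sets are disjoint, so there are at most $\varepsilon^{-C'}$ sets $B_i$.

This extends the rounding obstruction of [4] to every dimension, to arbitrary bounded code regions, and to a number of iterations depending on the integer. Applied to a machine with infinitely many halting configurations, it shows that the robust analytic maps of [10] have no polynomial counterpart.

## 6 From counter machines to noisy polynomial ODEs

This section proves Item 2 of Theorem 4. We use Branicky's alternation between registers and their copies [6]. As in [9], the clock has an attracting circle, and the accuracy of the gates increases with the registers.

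**The register program.** Take a counter machine computing $f$ [14], with the input in its first $d$ counters. Modify it so that it never stops, and so that for each input there is $n_*\ge1$ with these properties:

- A spare counter $J$ is at least $\lfloor n/2\rfloor$ after $n\le n_*$ instructions. After $n_*$ instructions, it is at least the sum of the other counters.
- After $n_*$ instructions, counter $1$ contains $f(x)$ and is never changed again.

For the first property, interleave increments of $J$, and finally add to $J$ a copy of each other counter. For part (a), the machine idles after instruction $n_*$.

Give each counter an initially empty twin. Before each instruction, move each counter to its twin one unit at a time, and then move it back. Moving one unit is a single step. Call these moves together with the instruction a *round*. If $S$ is one plus the sum of the counters, the round has $\Theta(S)$ steps.

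Encode the initial control state by zeros, and each other control state by a register equal to $1$. The state becomes a vector $\bar u\in\mathbb N^r$, initially $\iota(x)$. Let register $r$ be the twin of counter $1$. Every register, including those of the control, is zero at some step of every round. Throughout a round, $1+|\bar u|^2=\Theta(S^2)$.

Put $\sigma_i=1$ if $\bar u_i>0$, and $\sigma_i=-1$ otherwise. A step depends on the control state and on at most one test, and the indicator of each is affine in $\sigma$. Hence the next state is
$$\bar u^+=\bar u+B(\sigma),$$
where $B$ has rational coefficients and degree at most two, and $\|\bar u^+-\bar u\|\le1$.

**The vector field.** The variables are $u,v,q\in\mathbb R^r$, an output $o$, gates $z_1,z_2,z_3$ and a clock $(c,s)$. For integers $K,\Lambda\ge1$, put
$$H=\Lambda(1+|u|^2)^2,\qquad (L_1,L_2,L_3)=(c-s,\ c,\ c+s).$$
Let $F=H^KG$, where $G$ is the field
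$$\begin{aligned}
c'&=-s+c(1-c^2-s^2),\\
s'&=c+s(1-c^2-s^2),\\
z_k'&=H^2-H^3L_k^2z_k,\\
v_i'&=z_1^2(u_i-v_i),\\
o'&=z_1^2(u_1+u_r-o),\\
q_i'&=z_1^2(2u_i-1-q_i)+z_2^2(q_i-q_i^3),\\
u_i'&=z_3^2\Bigl(\tfrac{1+q_i}{2}\,v_i+B_i(q)-u_i\Bigr).
\end{aligned}$$
The three gates successively copy the registers, sharpen the tests and write the next state. A register that tests zero loses its accumulated error. We list $u$ first and use $c-1$ as a coordinate, so the raw state has its clock at $(1,0)$.

Below, implicit constants depend only on the program and on $K$, and $\Lambda$ is sufficiently large. Given $\bar u$, write $N=1+|\bar u|^2$ and $h=\Lambda N^2$. A state is *ready* for $\bar u$ if
$$\|u-\bar u\|\le\tfrac14,\qquad \|(v,q,o)\|\le5\sqrt N,\qquad \|z\|\le1,$$
the radius of the clock is within $1/4$ of $1$, and its angle is within $\pi/8$ of a multiple of $\pi$.

**Lemma 15 (One cycle).** *Let $y'=F(y)+w$ with $\|w\|\le h^{K-1}$ start from a state ready for $\bar u$, with $u=u^0$. There is a cycle of duration $\Theta(h^{-K})$ during which $\|u-\bar u\|\le2$ and $\|y\|=O(h^2)$. At its end, the angle is a multiple of $\pi$, the radius is within $1/8$ of $1$, and*
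$$|u_i-\bar u_i^+|\le\mathbf 1[\bar u_i>0]\,|u_i^0-\bar u_i|+O\bigl(1/(\Lambda N)\bigr),\tag{7}$$
$$(v,q,o,z)=(u^0,\ \sigma,\ u_1^0+u_r^0,\ 0)+O(1/h).\tag{8}$$
*Throughout the cycle, $o$ is within $O(1/h)$ of the segment from its initial value to $u_1^0+u_r^0$.*

*Proof.* We work as long as $\|u-\bar u\|\le2$ and $\|(v,q,o)\|\le6\sqrt N$. The estimates will show that these bounds are not reached. In this region $H=\Theta(h)$. Change time by $d\tau=H^Kdt$. The field becomes $G$, and the disturbance becomes $O(1/h)$.

**Step 1: the clock.** Its polar coordinates satisfy
$$\varrho'=\varrho(1-\varrho^2)+O(1/h),\qquad\vartheta'=1+O(1/h).$$
By symmetry, assume $|\vartheta(0)|\le\pi/8$, and end the cycle at $\vartheta=\pi$. This takes between $2$ and $4$ units of $\tau$. Also $|\varrho-1|\le e^{-\tau}/4+O(1/h)$.

Cut the cycle into three windows at the angles $3\pi/8$ and $5\pi/8$. On the cycle, $|L_k|=\Theta(|\vartheta-k\pi/4|)$, so $L_k$ vanishes only in window $k$.

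**Step 2: the gates.** The damping of $z_k$ is nonnegative, so $z_k=O(h^2)$. Moreover $z_k\ge-1$, because $z_k'>0$ whenever $z_k\le0$. On an interval starting at $\tau_0$ where $|\vartheta-k\pi/4|\ge\pi/16$, we have
$$|z_k(\tau)|\le|z_k(\tau_0)|e^{-\Omega(h^3)(\tau-\tau_0)}+O(1/h).$$
Apply this from the start of the cycle, and again from the angle $k\pi/4+\pi/16$. It shows that $z_k=O(1/h)$ from the end of window $k$ onward, and that the integral of $z_k^2$ outside window $k$ is $O(h^{-2})$.

During the interval of length $2/h$ following the zero of $L_k$, the damping is $O(h)$ and the source is $\Omega(h^2)$. Variation of constants gives $z_k=\Omega(h)$ on the second half of this interval. The integral of $z_k^2$ over window $k$ is therefore $\Omega(h)$.

**Step 3: the registers.** Every factor multiplying a $z_k^2$ is $O(N^{3/2})$. In each window, the inactive gates and the disturbance thus contribute terms whose absolute values have integral $O(1/h)$.

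We use one consequence of variation of constants. If
$$\zeta'=-\beta(\tau)(\zeta-\zeta_*(\tau))+e(\tau),\qquad \beta\ge0,\quad|\zeta_*-b|\le\delta,\quad\textstyle\int|e|\le\delta,$$
then
$$|\zeta(\tau)-b-\mu(\zeta(\tau_0)-b)|\le2\delta,\qquad\mu=\exp\Bigl(-\int_{\tau_0}^\tau\beta\Bigr).\tag{9}$$

In window 1, $u=u^0+O(1/h)$. By (9), the variables $v_i,q_i,o$ move along segments, up to $O(1/h)$, towards $u_i^0$, $2u_i^0-1$ and $u_1^0+u_r^0$. They end within $O(1/h)$ of these targets. In particular, $\sigma_iq_i\ge1/2-O(1/h)$.

In window 2, the variables $u,v,o$ change by $O(1/h)$. Apply (9) to $\zeta=\sigma_iq_i$, with target $1$ and $\beta=z_2^2\zeta(1+\zeta)$. As long as $\zeta\ge1/4$, we have $\beta\ge z_2^2/4$, and (9) shows that $\zeta$ never falls to $1/4$. The window ends with $q=\sigma+O(1/h)$.

In window 3, the variables $v,q,o$ change by $O(1/h)$. The target of $u_i$ is
$$\mathbf 1[\bar u_i>0]\,u_i^0+B_i(\sigma)+O(\sqrt N/h),$$
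and (9) gives (7). We have also obtained (8). All the segments followed lie in the region $\|u-\bar u\|\le5/4$, $\|(v,q,o)\|\le5\sqrt N$, up to $O(1/\Lambda)$. So the provisional bounds are not reached. ∎

**Proof of Theorem 4, Item 2(a).** Take $K=1$. Every state within $1/8$ of the raw state is ready for the initial state of the program. Apply Lemma 15 repeatedly.

By (7), one round adds $O(S)\cdot O(1/(\Lambda S^2))=O(1/\Lambda)$ to the error of a register. Every round also contains a step at which its previous error is erased. The errors at the ends of cycles are therefore at most $1/8+O(1/\Lambda)$, and are $O(1/\Lambda)$ after the first round. Together with (8), this keeps the state ready for every subsequent cycle.

Number the rounds from $0$. After the first cycle of round $n_*$, the output stays within $O(1/\Lambda)$ of $f(x)$. Round $n\le n_*$ has $S_n\ge(n+1)/2$, so these rounds last in total
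$$\sum_{n\le n_*}O\bigl(S_n(\Lambda S_n^4)^{-K}\bigr)=O(1/\Lambda)\le1.$$
Afterwards $S$ is constant. The durations of the cycles are then bounded below and the states are bounded, uniformly over the disturbances. ∎

**Proof of Theorem 4, Item 2(b).** The degree of $G$ in the state and in $\Lambda$ is bounded by an absolute constant. Hence there is an absolute integer $D$ such that the Jacobian of $F$ is $O(h^{K+D})$ wherever $\|u-\bar u\|\le4$ and $\|y\|=O(h^2)$. Fix $K=3(D+3)$.

Instead of idling after instruction $n_*$, the machine now repeats the following stage: run $4K-1$ nested loops of length $J$, then increment $J$. During a stage, $S=\Theta(J)$ and there are $\Theta(J^{4K})$ steps. When simulated as in Lemma 15, a stage lasts $\Theta(\Lambda^{-K})$. Time therefore tends to infinity, and a cycle starting at time $t_0$ has $1+t_0=O(h)$.

The $1/3$-Hölder seminorms of $W$ on the intervals $[j,j+2]$ are identically distributed with finite mean. By a union bound there is $M$ such that, with probability at least $1-\delta$,
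$$\|W(t)-W(t_0)\|\le M(1+t_0)(t-t_0)^{1/3}\qquad(0\le t_0\le t\le t_0+1).$$
Fix such a path, and a cycle starting from a ready state at time $t_0$. Put $\Delta(t)=W(t)-W(t_0)$ and $y=Y-\Delta$. Then
$$y'=F(y)+w,\qquad w=F(y+\Delta)-F(y).$$

Let $C_1$ bound the implicit constants in Lemma 15. As long as $t-t_0\le2C_1h^{-K}$, $\|u-\bar u\|\le3$ and $\|y\|\le2C_1h^2$, we have
$$\|\Delta\|=O(Mh^{-D-2}),\qquad\|w\|=O(Mh^{K-2}).$$
For $\Lambda$ large in terms of $M$, these are at most $1/h$ and $h^{K-1}$. Apply Lemma 15, replacing $w$ by zero after the first time one of the three provisional bounds is reached. It shows that none is reached before the cycle ends.

Passing from $y$ to $Y$ adds an error of at most $1/h$. This preserves (7), (8) and the readiness of the clock. The induction of part (a) now applies to $Y$ and gives the output bound for all $t\ge1$. ∎

## 7 Division, ReLU, and completion of the proof

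Division lets a discrete system choose its own step size, and store its state at a scale where the noise is negligible.

**Proof of Theorem 4, Item 3.** Take $F$ on $\mathbb R^m$ from Item 2(a). Choose $\chi(y)=C_1(1+|y|^2)^k$, with integers $C_1\ge16$ and $k$ so large that
$$\|\zeta\|\le\frac{\|F(y)\|+1}{\chi(y)}\quad\Longrightarrow\quad\|F(y+\zeta)-F(y)\|\le\frac12.$$
Put $y^+=y+F(y)/\chi(y)$. Suppose that
$$\|y_0-\iota(x)\|\le\frac18,\qquad\|y_{n+1}-y_n^+\|\le\frac1{2\chi(y_n)}.\tag{10}$$
Linear interpolation with time steps $1/\chi(y_n)$ gives a solution of $y'=F(y)+w$ with $\|w\|\le1$. By Item 2(a), these solutions are uniformly bounded, so the time steps are bounded below. After a number of steps depending only on $x$, we have $|\mathrm{out}(y_n)-f(x)|\le1/8$.

To realize (10), use states $(X,Y,Z,o)\in\mathbb R^d\times\mathbb R^m\times\mathbb R\times\mathbb R$, with output $o$. Decode a state as
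$$y=\frac{(1+|X|^2)\,\iota(X)+ZY}{1+|X|^2+Z^2},$$
and send it to
$$\bigl(0,\ \mu y^+,\ \mu,\ \mathrm{out}(y^+)\bigr),\qquad\mu=C_2\,\chi(y)(1+|y^+|^2).$$
All denominators are at least $1$.

Let $\varepsilon=1/16$. A perturbed raw state decodes to a point within $\varepsilon+2\varepsilon^2<1/8$ of $\iota(x)$. After a perturbed step, the new decoded point differs from $y^+$ by
$$\frac{(1+|X|^2)(\iota(X)-y^+)+Z(Y-Zy^+)}{1+|X|^2+Z^2}.$$
Here $\|X\|\le\varepsilon$, $|Z-\mu|\le\varepsilon$ and $\|Y-Zy^+\|\le\varepsilon(1+\|y^+\|)$. The difference is thus $O((1+\|y^+\|)/\mu)$, which gives (10) for a large integer $C_2$. The eventual output error is at most $1/8+1/32+1/16<1/4$. ∎

**Proof of Theorem 4, Item 4.** Let $P$ be the network. For $\lambda>0$, the vector $\lambda P(y)$ is the value at $\lambda y$ of the same network with its biases multiplied by $\lambda$. A network is Lipschitz in its biases, uniformly in its input. Hence
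$$\|P(\lambda y)-\lambda P(y)\|\le c|\lambda-1|$$
for a constant $c$.

Let $x\ge\max(2,c/\varepsilon)$, and let $(y_n)$ be the unperturbed orbit from $\iota(x)$. Then $((1\pm1/x)y_n)$ are $\varepsilon$-orbits from $\iota(x\pm1)$. Their outputs sum to $2\,\mathrm{out}(y_n)$. For large $n$, this gives
$$|f(x+1)-2f(x)+f(x-1)|<1.$$
The left side is an integer, so it is zero. ∎

This completes the proof of Theorem 4.

## 8 Conclusion

The asymmetry proposed in [4] holds at the level of computed functions once the noise level is fixed. Polynomial flows compute every computable function, while polynomial maps compute only constants. For maps, an unbounded state space adds no lasting memory to a bounded read-out beyond $O(\log(1/\varepsilon))$ bits. Division is enough to close the gap.

Two questions remain. Our proof gives no effective value for the exponent $C$, and we do not know whether it can be bounded in terms of dimension and degree alone. Also, the restriction to bounded read-outs is necessary: under $z\mapsto2z$ with small noise, the input can always be recovered by rounding $2^{-n}z_n$. It would be interesting to determine how computational power under noise increases with the permitted growth of the read-out, up to the doubly exponential growth used in [16].
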